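# Short proofs for the storage capacity of generalized Hopfield models

Claude

*Autonomous unpublished manuscript*

## Summary

Demircigil, Heusel, Löwe, Upgang and Vermet [Dem+17] and Upgang [Upg19] gave lower bounds for the number of random patterns which a generalized Hopfield model with $N$ neurons retrieves perfectly. We give short, self-contained proofs of the three theorems of this kind in [Upg19]. In each of them, a fraction $\rho<\frac12$ of randomly placed errors is corrected in one synchronous step, with probability tending to one.

For the polynomial dynamics of order $n\ge2$ and uniformly distributed patterns, we obtain the capacity $N^{n-1}/(c_n\log N)$ with the constants of [Upg19]. A pointwise inequality for the hyperbolic cosine replaces the truncation argument used there. For odd $n$, the same proof covers Curie-Weiss patterns with $\beta<1$.

For the exponential interaction function and uniformly distributed patterns, we show that $e^{\alpha N}$ patterns are retrieved simultaneously if $\alpha<\frac12I(1-2\rho)$, where $I$ is the rate function of Rademacher spins. This proof consists of two applications of Markov's inequality. It does not need the additional restriction on $\alpha$ imposed in [Upg19].

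## 1. Introduction to the generalized Hopfield model

The Hopfield model [Hop82] is a network of $N$ neurons with values in $\{-1,1\}$. Its task is to recover patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ from corrupted copies. The network compares a configuration $\sigma$ with the patterns through the overlaps

$$
m^\mu(\sigma)=\frac1N\sum_{j=1}^N\xi_j^\mu\sigma_j,\qquad m_i^\mu(\sigma)=\frac1N\sum_{j\ne i}\xi_j^\mu\sigma_j .
$$

Both lie in $[-1,1]$, and they differ by $1/N$.

Krotov and Hopfield [KH16] proposed to increase the capacity by means of an interaction function $F$, with the update rule

$$
\sigma_i\ \longmapsto\ \operatorname{sgn}\Big(\sum_{\mu=1}^M\big[F\big(Nm_i^\mu(\sigma)+\xi_i^\mu\big)-F\big(Nm_i^\mu(\sigma)-\xi_i^\mu\big)\big]\Big).
$$

The value assigned to $\operatorname{sgn}(0)$ plays no role below. For $F(x)=x^n$ we follow [Upg19, eqs. (2.4)–(2.6)] and keep the highest power of the overlap. This gives the *polynomial dynamics* $\widetilde T=(\widetilde T_i)_{i\le N}$,

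$$
\widetilde T_i(\sigma)=\operatorname{sgn}\Big(\sum_{\mu=1}^M\xi_i^\mu\, m_i^\mu(\sigma)^{n-1}\Big).\tag{1.1}
$$

For $F(x)=e^x$ and $\xi=\pm1$ we have $F(x+\xi)-F(x-\xi)=2\sinh(1)\,\xi e^x$. The update rule is therefore exactly the *exponential dynamics* $\widehat T=(\widehat T_i)_{i\le N}$,

$$
\widehat T_i(\sigma)=\operatorname{sgn}\Big(\sum_{\mu=1}^M\xi_i^\mu\, e^{Nm_i^\mu(\sigma)}\Big).\tag{1.2}
$$

Throughout, the patterns are independent and identically distributed, $\rho\in[0,\frac12)$ is fixed, and $\rho N$ is assumed to be an integer. The corrupted pattern $\widetilde\xi^\nu$ is obtained from $\xi^\nu$ by flipping $\rho N$ spins, whose positions are chosen uniformly at random and independently of the patterns. We use only two consequences of this definition. The pair $(\xi^\nu,\widetilde\xi^\nu)$ is independent of $(\xi^\mu)_{\mu\ne\nu}$, and

$$
m^\nu(\widetilde\xi^\nu)=a,\qquad\text{where } a:=1-2\rho .
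$$

For $\rho=0$, retrieval means that $\xi^\nu$ is a fixed point. For the input $\widetilde\xi^\nu$, the summand $\mu=\nu$ in (1.1) or (1.2) is called the signal, and the remaining sum is called the noise. All limits refer to $N\to\infty$.

### 1.1. Earlier results on perfect retrieval

For the standard model, $n=2$, the capacity $N/(c\log N)$ is due to McEliece et al. [McE+87]; see also Komlós and Paturi [KP88] and Petritis [Pet96]. Higher order overlaps were studied by Newman [New88], who allowed a small fraction of errors, and by Burshtein [Bur98]. The constant $2(2n-3)!!$ below was predicted in [KH16]. The corresponding fixed point statement was proved in [Dem+17], where the exponential model was also introduced. Further rigorous capacity bounds were given by Bao, Zhang and Mao [BZM22].

Our Theorems 2.1, 2.2 and 3.2 contain Theorems 2.1, 2.2 and 3.18 of [Upg19], respectively. The simplest earlier proofs of these statements that we know are those in [Dem+17; Upg19]. Chaudhry et al. [Cha+23] adapt the polynomial argument of [Dem+17] to sequences of patterns. The short derivations of an exponential capacity in [Cha+23] and in Albanese et al. [Alb+25] rely on a Gaussian approximation of the noise. Ramsauer et al. [Ram+21] and Lucibello and Mézard [LM24] treat networks with continuous states.

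We use several ideas from earlier work:

- The scheme of separating signal and noise, applying the exponential Chebyshev inequality and taking a union bound is the usual one, and we take it from [Dem+17; Upg19].
- The comparison of Rademacher and Gaussian moments comes from the classical proof of Khintchine's inequality, and it is also used in [Dem+17]. For ferromagnets, Gaussian moment bounds were derived by Newman [New75] from the Lee-Yang theorem.
- Capping independent summands before taking an exponential moment is a standard device; see Fuk and Nagaev [FN71]. The special role of the largest noise term is familiar from the random energy model, as in [LM24].

What we add is the use of the estimates (2.2) and (2.6), which remove most of the work from the earlier proofs.

### 1.2. Estimates for Rademacher spins

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent and uniformly distributed on $\{-1,1\}$, and let $S=\sum_j\varepsilon_j$. Then

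$$
\mathbb E[e^{tS}]=\cosh(t)^N\le e^{Nt^2/2}.\tag{1.3}
$$

For $x\in[0,1]$ define the continuous function

$$
I(x)=\tfrac12\big((1+x)\log(1+x)+(1-x)\log(1-x)\big),
$$

where $0\log0=0$. For $0<b<1$ we have

$$
\mathbb P(S\ge bN)\le e^{-NI(b)}\qquad\text{and}\qquad I(b)\le b^2.\tag{1.4}
$$

The first bound is Markov's inequality for $e^{tS}$ with $t=\tanh^{-1}(b)$. The second follows from $\log(1\pm b)\le\pm b$.

From now on, $G$ denotes a standard normal random variable.

**Lemma 1.1**
*For all $\tau\in[-1,1]^N$ and all integers $k,l\ge0$,*

$$
\mathbb E\Big[\Big(\sum_j\tau_j\varepsilon_j\Big)^{2k}S^{2l}\Big]\le\mathbb E\big[(\sqrt N\,G)^{2k+2l}\big].
$$

*Proof.* Let $g_1,\dots,g_N$ be independent standard normal variables. Every monomial satisfies

$$
0\le\mathbb E\Big[\prod_j\varepsilon_j^{k_j}\Big]\le\mathbb E\Big[\prod_jg_j^{k_j}\Big].
$$

Indeed, both expectations vanish if some $k_j$ is odd. Otherwise the first equals one and the second is at least one. After multiplying out, we can therefore bound the left-hand side of the lemma by first replacing each $\tau_j$ by $1$ and then each $\varepsilon_j$ by $g_j$. Finally, $\sum_jg_j$ is distributed as $\sqrt N\,G$. □

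## 2. Storage capacity for i.i.d. patterns

In this section the patterns are uniformly distributed on $\{-1,1\}^N$.

### 2.1. The polynomial interaction function

**Theorem 2.1** (see Theorem 2.1 in [Upg19])
*Let $n\ge2$ be an integer and let $M\le\frac{N^{n-1}}{c_n\log N}$.*

*(1) If $c_n>\dfrac{2(2n-3)!!}{(1-2\rho)^{2(n-1)}}$, then $\mathbb P\big(\widetilde T(\widetilde\xi^\nu)=\xi^\nu\big)\to1$ for each $\nu$.*

*(2) If $c_n>\dfrac{2n(2n-3)!!}{(1-2\rho)^{2(n-1)}}$, then $\mathbb P\big(\forall\nu\le M:\ \widetilde T(\widetilde\xi^\nu)=\xi^\nu\big)\to1$.*

The proof requires a bound for $\mathbb E[\cosh(tm^{n-1})]$, where $m$ is an overlap. One cannot directly replace $m$ by a Gaussian variable, because the expectation would then be infinite for $n\ge4$. We first use $|m|\le1$ to remove the power from the argument of the hyperbolic cosine. After this step the replacement costs nothing to leading order.

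*Proof.* Put $p=n-1$ and $\kappa=\mathbb E[G^{2p}]=(2n-3)!!$, and let $N>1/a$. Fix $\nu$ and $i$, and condition on $(\xi^\nu,\widetilde\xi^\nu)$. None of the bounds below depends on $\nu$, on $i$ or on the conditioning.

The signal has size at least $(a-1/N)^p$. Hence neuron $i$ can be updated wrongly only if

$$
\sum_{\mu\ne\nu}Y_\mu\ge(a-1/N)^p,\qquad\text{where } Y_\mu=-\xi_i^\nu\xi_i^\mu\,m_i^\mu(\widetilde\xi^\nu)^p .
$$

The $Y_\mu$ are i.i.d. They are symmetric, because flipping $\xi_i^\mu$ changes the sign of $Y_\mu$. Thus $\mathbb E[e^{tY_\mu}]=\mathbb E[\cosh(tm^p)]$, where $m=m_i^\mu(\widetilde\xi^\nu)$ for some $\mu\neq\nu$. For $t>0$, the exponential Chebyshev inequality gives

$$
\mathbb P\big(\widetilde T_i(\widetilde\xi^\nu)\ne\xi_i^\nu\big)\le e^{-t(a-1/N)^p}\,\mathbb E[\cosh(tm^p)]^{M-1}.\tag{2.1}
$$

Comparing Taylor coefficients shows that $\cosh u\le1+\frac{u^2}2\cosh u$ for all real $u$. Since $|m^p|\le|m|$, it follows that

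$$
\cosh(tm^p)\le1+\frac{t^2}2\,m^{2p}\cosh(tm).\tag{2.2}
$$

Lemma 1.1 with $l=0$, $\tau_i=0$ and $\tau_j=\widetilde\xi_j^\nu$ for $j\ne i$ gives $\mathbb E[m^{2k}]\le\mathbb E[(G/\sqrt N)^{2k}]$ for every $k$. The function $x^{2p}\cosh(tx)$ is a power series in $x^2$ with non-negative coefficients. For $t=\lambda\log N$ with fixed $\lambda>0$, we therefore have

$$
\mathbb E[m^{2p}\cosh(tm)]\le N^{-p}\,\mathbb E\big[G^{2p}\cosh(tG/\sqrt N)\big]=N^{-p}(\kappa+o(1)).\tag{2.3}
$$

The last step uses $t/\sqrt N\to0$ and dominated convergence with the majorant $G^{2p}\cosh(G)$.

We insert (2.2) and (2.3) into (2.1), and use $1+x\le e^x$ and the bound on $M$. With $\lambda=c_na^p/\kappa$ this yields

$$
\mathbb P\big(\widetilde T_i(\widetilde\xi^\nu)\ne\xi_i^\nu\big)\le N^{-\lambda a^p+\lambda^2\kappa/(2c_n)+o(1)}=N^{-c_na^{2p}/(2\kappa)+o(1)}.\tag{2.4}
$$

In case (1) we have $c_na^{2p}/(2\kappa)>1$, and we sum (2.4) over the $N$ neurons. In case (2) we have $c_na^{2p}/(2\kappa)>n$, and we sum over the $NM\le N^n$ pairs $(i,\nu)$. Both sums tend to zero. □

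### 2.2. The exponential interaction function

**Theorem 2.2** (see [Dem+17] and Theorem 2.2 in [Upg19])
*Let $0<\alpha<\frac12I(1-2\rho)$ and $M\le e^{\alpha N}+1$. Then*

$$
\mathbb P\big(\forall\nu\le M:\ \widehat T(\widetilde\xi^\nu)=\xi^\nu\big)\to1 .
$$

We choose a level $b<a$ which, with high probability, no overlap with a wrong pattern exceeds. Each term of the noise is then at most of order $e^{bN}$. We show that the whole noise is at most of order $Ne^{bN}$, which is still much smaller than the signal.

*Proof.* By continuity there is $b\in(0,a)$ with $2\alpha<I(b)$. By (1.4), this implies $\alpha<b^2/2$.

Fix $\nu$ and put $S_\mu=Nm^\mu(\widetilde\xi^\nu)$ for $\mu\ne\nu$. Conditioning on $\widetilde\xi^\nu$ shows that these variables are independent copies of $S$. Hence, by (1.4),

$$
\mathbb P(\exists\mu\ne\nu:\ S_\mu\ge bN)\le Me^{-NI(b)}.\tag{2.5}
$$

Define $X_\mu=\min\{1,e^{S_\mu-bN}\}$. As $0<b<1$, we have $\min\{1,x\}\le x^b$ for all $x>0$. Together with (1.3) this gives

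$$
\mathbb E[X_\mu]\le\mathbb E\big[e^{b(S_\mu-bN)}\big]\le e^{-b^2N/2}\le e^{-\alpha N}.\tag{2.6}
$$

Since $2^x\le1+x$ on $[0,1]$, Markov's inequality and independence yield

$$
\mathbb P\Big(\sum_{\mu\ne\nu}X_\mu\ge N\Big)\le2^{-N}\prod_{\mu\ne\nu}\mathbb E[2^{X_\mu}]\le2^{-N}(1+e^{-\alpha N})^{M-1}\le e\,2^{-N}.\tag{2.7}
$$

Suppose that neither of the events in (2.5) and (2.7) occurs. Then

$$
\sum_{\mu\ne\nu}e^{S_\mu}=e^{bN}\sum_{\mu\ne\nu}X_\mu<Ne^{bN}.
$$

Leaving out neuron $i$ changes each exponent by one. Therefore, for all $i$ simultaneously,

$$
\xi_i^\nu\sum_{\mu=1}^M\xi_i^\mu e^{Nm_i^\mu(\widetilde\xi^\nu)}\ge e^{aN-1}-Ne^{bN+1}.
$$

Since $b<a$, the right-hand side is positive for large $N$, and then $\widehat T(\widetilde\xi^\nu)=\xi^\nu$. A union bound over $\nu$ now gives, for large $N$,

$$
\mathbb P\big(\exists\nu:\ \widehat T(\widetilde\xi^\nu)\ne\xi^\nu\big)\le M^2e^{-NI(b)}+eM2^{-N}.
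$$

Both terms tend to zero, because $2\alpha<I(b)$ and $\alpha<\frac12<\log2$. □

**Remark 2.3**
Theorem 2.2 of [Upg19] assumes in addition that $2\alpha<I\big(a-\alpha+I(a-\alpha)\big)$. This excludes, for example, $\rho=0$ and $\alpha=\frac13$, where the right-hand side is approximately $0.51$. Our theorem covers this case.

The full range $\alpha<\frac12I(a)$ is the one stated in [Dem+17]. The proof in the arXiv version of that paper uses the inequality $\alpha+I^{-1}(\alpha)\le a$, and verifies it with $I(\alpha)$ in place of $I^{-1}(\alpha)$. The inequality fails in the same example, since $I(\frac23)<\frac13$. The proof above does not need it.

## 3. Storage capacity for Curie-Weiss patterns

We now allow the spins within a pattern to be dependent. For $0\le\beta<1$, let the patterns be independent copies of a vector $\xi$ with distribution

$$
\mathbb P_\beta^{CW}(\xi=x)=\frac{2^{-N}}{Z_{\beta,N}}\exp\Big(\frac\beta{2N}\Big(\sum_jx_j\Big)^2\Big),\qquad x\in\{-1,1\}^N .
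$$

In the notation of Section 1.2, the partition function is $Z_{\beta,N}=\mathbb E[e^{\beta S^2/(2N)}]$. We write $\sigma_{CW}=(1-\beta)^{-1/2}$.

### 3.1. Moments of the overlap

**Lemma 3.1**
*Let $\gamma_N=\sigma_{CW}/Z_{\beta,N}$. Then $\gamma_N\to1$, and for all $\tau\in[-1,1]^N$ and all integers $k\ge0$,*

$$
\mathbb E^{CW}\Big[\Big(\frac1N\sum_j\tau_j\xi_j\Big)^{2k}\Big]\le\gamma_N\,\mathbb E\Big[\Big(\frac{\sigma_{CW}G}{\sqrt N}\Big)^{2k}\Big].
$$

*Proof.* We expand the Curie-Weiss density into its power series and apply Lemma 1.1 to each term. This gives

$$
\begin{aligned}
Z_{\beta,N}\,\mathbb E^{CW}\Big[\Big(\sum_j\tau_j\xi_j\Big)^{2k}\Big]
&=\mathbb E\Big[\Big(\sum_j\tau_j\varepsilon_j\Big)^{2k}e^{\beta S^2/(2N)}\Big]\\
&\le N^k\,\mathbb E\big[G^{2k}e^{\beta G^2/2}\big]=N^k\sigma_{CW}\,\mathbb E\big[(\sigma_{CW}G)^{2k}\big],
\end{aligned}
$$

where the last equality is a change of scale in the Gaussian integral. Dividing by $Z_{\beta,N}N^{2k}$ proves the inequality.

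The case $k=0$ shows that $Z_{\beta,N}\le\sigma_{CW}$. On the other hand, the Central Limit Theorem for $S/\sqrt N$ gives

$$
\liminf_{N\to\infty}Z_{\beta,N}\ge\mathbb E\big[\min\{L,e^{\beta G^2/2}\}\big]
$$

for every $L>0$. The right-hand side increases to $\sigma_{CW}$ as $L\to\infty$. Hence $\gamma_N\to1$. □

### 3.2. The polynomial dynamics with Curie-Weiss patterns

**Theorem 3.2** (see Theorem 3.18 in [Upg19])
*Let $0\le\beta<1$, let $n\ge3$ be odd, and let $M\le\frac{N^{n-1}}{c_n\log N}$.*

*(1) If $c_n>\dfrac{2(2n-3)!!\,\sigma_{CW}^{2(n-1)}}{(1-2\rho)^{2(n-1)}}$, then $\mathbb P_\beta^{CW}\big(\widetilde T(\widetilde\xi^\nu)=\xi^\nu\big)\to1$ for each $\nu$.*

*(2) If $c_n>\dfrac{2n(2n-3)!!\,\sigma_{CW}^{2(n-1)}}{(1-2\rho)^{2(n-1)}}$, then $\mathbb P_\beta^{CW}\big(\forall\nu\le M:\ \widetilde T(\widetilde\xi^\nu)=\xi^\nu\big)\to1$.*

*Proof.* We keep the notation and the conditioning from the proof of Theorem 2.1. That proof uses the distribution of a single pattern in two places.

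The first is the symmetry of $Y_\mu$. The map $\xi^\mu\mapsto-\xi^\mu$ preserves the Curie-Weiss measure, and it changes the sign of $Y_\mu$ because $p=n-1$ is even. So (2.1) remains true.

The second is the estimate (2.3). By Lemma 3.1, for $t=\lambda\log N$ it becomes

$$
\mathbb E^{CW}[m^{2p}\cosh(tm)]\le\gamma_NN^{-p}\,\mathbb E\big[(\sigma_{CW}G)^{2p}\cosh(t\sigma_{CW}G/\sqrt N)\big]=N^{-p}\big(\kappa\sigma_{CW}^{2p}+o(1)\big).
$$

Hence (2.4) holds with $\kappa\sigma_{CW}^{2p}$ in place of $\kappa$. The union bounds over $i$ and over $(i,\nu)$ give (1) and (2). □

## 4. Conclusions about the proofs

For the polynomial dynamics, the proofs in [Dem+17; Upg19] cut the scaled overlap at a power of $\log N$. They then estimate its tail, bound a Taylor remainder on the central part, and recombine the two parts under an $M$-th power. Inequality (2.2) holds for every value of the overlap, so none of these steps is needed.

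For the exponential dynamics, the earlier proofs condition on the random set of patterns with a large overlap and distinguish cases according to its size. They use both bounds of Cramér's theorem and a binomial tail estimate, and they have to adjust two auxiliary levels to each other. Here there is a single level $b$, and the only requirement is $2\alpha<I(b)<I(a)$. This condition controls the largest noise term through (2.5) and the sum of all noise terms through (2.6).

For Curie-Weiss patterns, the proof in [Upg19] repeats the truncation argument. It rests on a tail bound obtained from the Hubbard-Stratonovich transformation and on the convergence of moments, which is shown by uniform integrability. Lemma 3.1 replaces both ingredients.
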